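# The Limits of Speeding up Dynamic Programming without Branching

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Eppstein, Galil, and Giancarlo solved a two dimensional recurrence for RNA secondary structure in time $O(n^2\log^2 n)$ when its weight function is convex or concave. We study the recurrence for pure dynamic programs, which perform a fixed sequence of minima and additions. For every strictly convex weight function, including the logarithm of the loop length, such a program needs $\Omega(n^2\log^2 n)$ steps. For every convex weight function that depends only on the loop length, we construct one with $O(n^2\log^5 n)$ steps, improving the earlier cubic program. The concave case behaves differently: an explicit exponential function of the loop length requires $\Theta(n^3)$ steps.

## Introduction

Sequence comparison with gap penalties leads to the recurrence

$$E[j]=\min_{1\le i<j} D[i]+w(i,j),\qquad 2\le j\le n, \tag{1}$$

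and RNA folding without multiple loops leads to

$$E[i,j]=\min_{\substack{1\le i'<i\\ 1\le j'<j}} D[i',j']+w(i'+j',\,i+j),\qquad 2\le i,j\le n. \tag{2}$$

Following Eppstein, Galil, and Giancarlo [6], we call $w$ *convex* if

$$w(x,y)+w(x',y')\ge w(x,y')+w(x',y)\qquad\text{for all } x<x'<y<y', \tag{3}$$

*strictly convex* if the inequality is always strict, and *concave* if it is reversed. For RNA, $w(x,y)=g(y-x)$ depends only on the length of a loop. Such a $w$ is convex exactly when the increments of $g$ are nonincreasing. Thus, in this terminology, $w(x,y)=\log(y-x)$ is strictly convex.

Waterman and Smith [13] solve recurrence 2 in time $O(n^3)$ for any $w$. For convex or concave $w$ the time was reduced to $O(n^2\log^2 n)$ in [6], and to $O(n^2\log n\log\log n)$ for simple functions such as the logarithm. Aggarwal and Park [1] obtained $O(n^2\log n)$. Larmore and Schieber [11] obtained $O(n^2\alpha(n))$ in the convex case and $O(n^2)$ in the concave case, where $\alpha$ is the inverse Ackermann function. The convex case of recurrence 1 can be solved in time $O(n\log n)$ [7], and even $O(n\alpha(n))$ [10].

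The method of Waterman and Smith only rearranges the recurrence. All the later methods branch on the data to decide which candidates to examine. We ask how much of their speedup can be had by rearrangement alone.

The standard model for this question is the *pure dynamic program*, or $(\min,+)$ circuit [9]. It starts from the values of $D$ and from real constants. Each step takes the minimum or the sum of two earlier values. The program and its constants may depend arbitrarily on $n$ and $w$. We treat the values of $D$ as independent inputs. Our lower bounds then also cover $D=\min(E+b,h)$ with input tables $b$ and $h$, since setting $b=+\infty$ only removes steps.

For pure programs solving recurrence 2 with convex or concave functions of the loop length, we know of no earlier general bounds beyond the trivial $\Omega(n^2)$ and the $O(n^3)$ of [13]. We prove three results.

First, **every** strictly convex $w$ requires $\Omega(n\log^2 n)$ steps for recurrence 1 and $\Omega(n^2\log^2 n)$ steps for recurrence 2. For these weights, no pure program asymptotically improves the main bound of [6], or matches any of the faster bounds above.

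Second, the concave function $w(x,y)=2^{y-x}$ requires $\Omega(n^3)$ steps for recurrence 2. Here the method of Waterman and Smith is optimal among pure programs, although for branching algorithms concavity gives quadratic time.

Third, every convex $w(x,y)=g(y-x)$ has pure programs with $O(n\log^5 n)$ and $O(n^2\log^5 n)$ steps for the two recurrences. They work even when $D$ is computed on line from $E$. The restriction to functions of $y-x$ cannot be dropped, because the convex function $2^{x+y}$ also requires $\Omega(n^3)$ steps.

A factor of $\log^3 n$ remains between the first and third results. Our cubic examples have weights of $\Theta(n)$ bits, and we leave open the complexity of concave functions of the loop length with polynomially bounded integer values.

The closest earlier work represents matrices by distances in graphs. Chang, Gawrychowski, Mozes, and Weimann [4] use $O(n\log n)$ edges for unit-Monge matrices, in which adjacent rows differ entrywise by $-1$, $0$, or $1$. General Monge matrices have quadratically many free parameters, so a quadratic bound is to be expected for some of them; see also [5] for planar graphs. Counting parameters gives nothing superlinear for $g(y-x)$. Our first result is related to the $\Omega(n\log n)$ bound of Pippenger and Valiant [12] for shifting graphs, which also exploits paths that must be disjoint. Our construction is patterned on convolution by the fast Fourier transform. Zhou [14] studies tropical evaluation and interpolation from an algebraic point of view.

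## Programs and Networks

A *network* is a directed acyclic graph with real edge lengths and designated input and output vertices. Inputs have no incoming edges. The *candidates* of an entry of $E$ are the entries of $D$ appearing in its minimum.

A network *realizes* a recurrence if it has an input for each entry of $D$ and an output for each entry of $E$, with the following property. The distance to an output from each of its candidates is the weight specified by the recurrence, and no other input has a path to that output.

The next lemma is a form of the usual extraction of lowest degree terms [8].

**Lemma 1.** A network with $m$ edges realizing recurrence 1 or 2 gives a pure program with at most $2m$ steps, correct on all real inputs. A pure program with $m$ steps, correct on all nonnegative integer inputs, gives a realizing network with at most $2m$ edges.

**Proof:** Given a network, discard the vertices that no input reaches. At each remaining non-input vertex, take the minimum over incoming edges of the edge length plus the value at its tail.

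Conversely, expand each value $v$ of a program into a minimum of terms. A term is a constant plus a sum of inputs, and its degree is the number of inputs summed, counting repetitions. Let $z(v)$ be the least term of degree zero, or $+\infty$ if there is none.

Make a vertex for each value. If $v=\min(u,u')$, add edges of length zero from $u$ and $u'$ to $v$. If $v=u+u'$, give these edges lengths $z(u')$ and $z(u)$ respectively, omitting infinite edges. By induction, the distance from input $a$ to $v$ is the least $c$ for which $D[a]+c$ is a term of $v$.

An output has no term of degree zero, because it is unbounded as all inputs grow. Set $D[a]=T$ and all other inputs to $T^2$, for a large integer $T$. If the distance $c$ from $a$ to the output is finite, the program returns $T+c$. Otherwise it returns at least $2T-O(1)$. The correct answer is $T$ plus the specified weight if $a$ is a candidate, and at least $T^2-O(1)$ if it is not. Hence all distances are as required. •

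We may evaluate a network lazily, computing a vertex when some output first needs it. An output then uses only its own candidates. So the resulting program also works when each value of $D$ becomes available only after the corresponding value of $E$.

**Lemma 2.** A network realizing recurrence 2 contains $n-1$ edge-disjoint networks realizing recurrence 1, with weights $w_r(i,j)=w(r+i,\,r+1+j)$ for $1\le r<n$.

**Proof:** For each $r$, take the union of all paths from inputs in row $r$ to outputs in row $r+1$. This realizes $w_r$. If the unions for $r<r'$ shared an edge, an input in row $r'$ would reach an output in row $r+1$, of which it is not a candidate. •

For the lower bounds we may therefore consider a network realizing recurrence 1. For each *pair* $(i,j)$ with $1\le i<j\le n$, fix a shortest path from input $i$ to output $j$. We say that the pair *uses* the vertices and edges of this path.

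**Lemma 3.** If $(i,j)$ and $(i',j')$ use a common vertex, then $i<j'$, $i'<j$, and

$$w(i,j')+w(i',j)\le w(i,j)+w(i',j').$$

**Proof:** Exchange the parts of the two paths after the common vertex. This gives paths from $i$ to $j'$ and from $i'$ to $j$ with the same total length. •

## Contention for an Edge

In this section $w$ is strictly convex. By lemma 3 and inequality 3, two pairs with $i<i'$ and $j'<j$ cannot use a common vertex. The pairs using a vertex or an edge therefore form a chain in the coordinatewise order.

At an input this chain has $i$ fixed, and at an output it has $j$ fixed. Along each path the chain must turn from one direction to the other. We will measure the total amount of turning, and show that a single edge can supply only a constant amount.

A *test* consists of a pair $(i,j)$ and an integer point $(x,y)$ with

$$1\le x-i\le K/2,\qquad 1\le y-j\le K/2,\qquad y\le n,$$

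where the *scale* $K$ is the power of two satisfying $K\le j-i<2K$. The *value* of the test is $1/(Kd^2)$, where $d=(x-i)+(y-j)$.

An edge *passes* the test if $(i,j)$ uses it, and every pair $(i',j')$ using it satisfies either

$$i'<x,\ \ j'<y\qquad\text{or}\qquad i'\ge x,\ \ j'\ge y. \tag{4}$$

**Lemma 4.** Every test is passed by some edge.

**Proof:** Call a vertex *outer* if it is used by a pair with $i'<x$ and $j'\ge y$. Call it *inner* if it is used by a pair with $i'\ge x$ and $j'<y$. By the chain property no vertex is both.

Input $i$ is outer, because $(i,y)$ uses it. Output $j$ is inner, because $x<j$ and $(x,j)$ uses it. So the path of $(i,j)$ has an edge whose tail is outer and whose head is not. Its tail is not inner and its head is not outer, so every pair using it satisfies condition 4. •

**Lemma 5.** The tests passed by any one edge have total value at most $107$.

**Proof:** List the pairs using the edge in chain order as $(i_1,j_1),\dots,(i_r,j_r)$, and let $k_t=j_t-i_t$. Lemma 3 gives $i_r<j_1$.

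Consider a passed test of scale $K$, with pair $(i_s,j_s)$ and point $(x,y)$. Assign it to the last index $t$ with $i_t<x$ and $j_t<y$. Then $s\le t$, and both $i_t-i_s$ and $j_t-j_s$ lie in $[0,K/2)$. Hence

$$K/2<k_t<3K. \tag{5}$$

For this $K$ define

$$a_t=\min(K,\,i_{t+1}-i_t),\qquad b_t=\min(K,\,j_{t+1}-j_t)$$

when $t<r$, and let $a_r=b_r=K$. Write $x=i_t+\alpha$ and $y=j_t+\beta$. By condition 4 and the definition of a test, $1\le\alpha\le a_t$ and $1\le\beta\le b_t$.

Fix $K$, $t$, $\alpha$, and $\beta$. Since $i_s+j_s$ strictly increases with $s$, different choices of $s$ give different integers $d\ge\alpha+\beta$. Their tests have total value at most

$$\frac1K\sum_{d\ge\alpha+\beta}\frac1{d^2}\le\frac1{K(\alpha+\beta-1)}\le\frac1{K\sqrt{\alpha\beta}}.$$

Summing over $\alpha$ and $\beta$, the tests of scale $K$ assigned to $t$ have total value at most

$$4\sqrt{a_tb_t}\,/K. \tag{6}$$

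For $t=r$, at most three scales satisfy inequality 5, so this index contributes at most $12$.

Now let $T_K$ be the set of indices $t<r$ satisfying inequality 5. For these indices,

$$j_1\le j_t<j_1+3K,\qquad i_r-3K<i_t\le i_r,$$

because $i_r<j_1$. It follows that $\sum_{t\in T_K}a_t\le4K$: the last term is at most $K$, and the others sum to at most $3K$. Likewise $\sum_{t\in T_K}b_t\le4K$.

Choose $h$ to minimize $k_h$. Using $i_r<j_1$ again,

$$\sum_{t<h}b_t\le j_h-j_1<k_h,\qquad \sum_{h\le t<r}a_t\le i_r-i_h<k_h.$$

Apply the Cauchy–Schwarz inequality separately to the indices $t<h$ and $t\ge h$ in $T_K$. We obtain

$$\sum_{t\in T_K}\sqrt{a_tb_t}\le2\sqrt{4Kk_h}.$$

By bound 6, scale $K$ contributes at most $16\sqrt{k_h/K}$ from the indices $t<r$. The set $T_K$ is empty unless $K>k_h/3$. Summing over powers of two gives at most $16\sqrt3/(1-2^{-1/2})<95$. •

**Theorem 1.** For every strictly convex $w$, a pure program needs $\Omega(n\log^2 n)$ steps to solve recurrence 1, and $\Omega(n^2\log^2 n)$ steps to solve recurrence 2. The implied constants do not depend on $w$.

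**Proof:** Let $K$ be a power of two with $4\le K\le n/5$. There are $K\lfloor n/2\rfloor$ pairs of scale $K$ with $i\le n/2$, and for them the condition $y\le n$ is automatic. The tests of each such pair have total value at least

$$\frac1K\sum_{d=2}^{K/2}\frac{d-1}{d^2}=\Omega\!\left(\frac{\log K}{K}\right).$$

Thus scale $K$ contributes $\Omega(n\log K)$, and all tests together have value $\Omega(n\log^2 n)$. By lemmas 4 and 5, a network for recurrence 1 has $\Omega(n\log^2 n)$ edges.

Each $w_r$ in lemma 2 is strictly convex, so a network for recurrence 2 has $\Omega(n^2\log^2 n)$ edges. Lemma 1 transfers both bounds to programs. •

## Exponential Weight Functions

The function $2^{y-x}$ is concave, and $2^{x+y}$ is convex. For both, the range of the weights prevents an edge from contributing substantially to many paths.

**Lemma 6.** A network realizing recurrence 1 for a positive multiple of either function has at least $(n-1)(n-2)/8$ edges.

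**Proof:** By scaling, assume the multiple is one. Suppose distinct pairs $(i,j)$ and $(i',j')$ have the same weight $W$. Then $w(i,j')$ and $w(i',j)$ are $2^dW$ and $2^{-d}W$ for some $d\ne0$. Their sum exceeds $2W$, so by lemma 3 the pairs use no common vertex. Hence the pairs using an edge have distinct powers of two as weights.

We apply the usual reweighting by potentials. Discard the vertices that no input reaches, and let $\pi(v)$ be the least distance from any input to $v$. For an edge $e$ from $u$ to $v$, let $c(e)$ be its length plus $\pi(u)-\pi(v)$. Then $c(e)\ge0$, and the sum of $c(e)$ along the path of $(i,j)$ is

$$w(i,j)-\min_{i'<j}w(i',j).$$

This is at most $w(i,j)$. Except for one choice of $i$ for each $j$, it is also at least $w(i,j)/2$. Therefore

$$\sum_{(i,j)}\ \sum_{e\text{ used by }(i,j)}\frac{c(e)}{w(i,j)}\ \ge\ \frac{(n-1)(n-2)}4.$$

On the other hand, $c(e)$ is at most the weight of every pair using $e$. So each edge contributes at most $1+\frac12+\frac14+\cdots=2$ to the double sum. •

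**Theorem 2.** For the concave function $w(x,y)=2^{y-x}$, and for the convex function $w(x,y)=2^{x+y}$, the shortest pure program for recurrence 2 has $\Theta(n^3)$ steps.

**Proof:** Each $w_r$ is a positive multiple of $w$. Lemmas 1, 2, and 6 give a lower bound of $(n-1)^2(n-2)/16$.

The matching upper bound is that of [13]. Let $M[i,j,s]$ be the least $D[i',j']$ with $i'<i$, $j'<j$, and $i'+j'=s$. It equals $D[i-1,j-1]$ when $s=i+j-2$, and $\min(M[i-1,j,s],M[i,j-1,s])$ for smaller $s$, with empty minima omitted. Then $E[i,j]=\min_s M[i,j,s]+w(s,i+j)$. •

## Convex Functions of the Loop Length

Now let $w(x,y)=g(y-x)$ be convex. Extend $g$ linearly beyond the range in use, so that its slopes

$$\sigma(k)=g(k+1)-g(k)$$

are nonincreasing on all the integers.

The idea is as follows. The function $g$ is the minimum of its tangent lines. So we could make one vertex for each difference $k$, join input $i$ to it with length $-i\sigma(k)$, and join it to output $j$ with length $g(k)+(j-k)\sigma(k)$. This takes quadratically many edges. To share edges, we multiply by $\sigma(k)$ one bit at a time, using coarser approximations to $\sigma(k)$ for higher bits. When $j-i=k$, the errors on the two sides cancel exactly. On all other paths, we must arrange that the gap between $g$ and its tangent absorbs the errors.

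Let $N=2^L$ with $L\ge1$. Choose an odd $q$ with $L+1<q\le L+3$, and a power of two $Q$ with $4q\le Q<8q$. Bits are numbered from zero.

Errors are dangerous when two nearby integers differ in a high bit. Call an integer $x\in[0,2N)$ *guarded* if every other integer $x'\in[0,2N)$ satisfies

$$|x-x'|\ge2^{m+1}/Q,$$

where $m$ is the highest bit in which they differ. The next lemma is the one dimensional case of Chan's shifting argument [3].

**Lemma 7.** For every integer $i\in[0,N)$, there is an integer $c\in[0,q)$ such that $i+\lfloor cN/q\rfloor$ is guarded.

**Proof:** Let $\xi_c=i+cN/q$. For $0\le m\le L$, the integer $N/2^m$ is coprime to $q$, so the $q$ numbers $\xi_c$ are equally spaced modulo $2^m$. At most one is at distance less than $2^m/(2q)$ from a multiple of $2^m$. Since $q>L+1$, some $\xi=\xi_c$ avoids this for every $m$.

Let $x=\lfloor\xi\rfloor$, and let $m$ be the highest bit in which $x'$ differs from $x$. Some multiple $M$ of $2^m$ satisfies $x<M\le x'$ or $x'<M\le x$. In either case $|x-x'|\ge|\xi-M|\ge2^m/(2q)\ge2^{m+1}/Q$. •

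Next we approximate the slopes. For $0\le m\le L$, divide $[0,N)$ into consecutive *$m$-blocks* of $u_m=\max(1,2^m/Q)$ integers. These partitions are nested. For a given $k$, write the least and greatest slopes on its $m$-block as $\sigma(k)-A_m$ and $\sigma(k)+B_m$. Both $A_m$ and $B_m$ are nonnegative and nondecreasing in $m$. One of them may be far smaller than the other, so the direction of rounding matters.

**Lemma 8.** There are numbers $\lambda_0(k)=\sigma(k),\lambda_1(k),\dots,\lambda_L(k)$, for $0\le k<N$, such that:

(a) For $m\ge1$, $\lambda_m(k)$ is determined by $\lambda_{m-1}(k)$ and the $m$-block of $k$.

(b) The function $\lambda_m$ takes $O(Q)$ values on each $m$-block.

(c) For $h\le m$, we have $-A_m/(2Q)\le\lambda_m(k)-\lambda_h(k)\le B_m/(2Q)$.

**Proof:** The width $\omega_m=A_m+B_m$ depends only on the block. If it is zero, let $\lambda_m(k)=\lambda_{m-1}(k)$, which then equals $\sigma(k)$. Otherwise let $\gamma_m$ be the largest number $2^z$, with $z$ any integer, not exceeding $\omega_m/(16Q)$. Obtain $\lambda_m(k)$ by rounding $\lambda_{m-1}(k)$ to a multiple of $\gamma_m$. Round down if it exceeds the midpoint of the block's range of slopes, and round up otherwise. This gives (a).

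Fix $k$, and call a rounding a *move* if it changes the value. A move at level $h$ has size less than $\gamma_h$. The numbers $\gamma_h$ are nondecreasing, and no move occurs when $\gamma_h=\gamma_{h-1}$. Hence any set of moves at levels up to $h$ has total size at most

$$2\gamma_h\le\omega_h/(8Q). \tag{7}$$

In particular, on an $m$-block of positive width the values of $\lambda_m$ lie in an interval of length $2\omega_m$. They are multiples of $\gamma_m>\omega_m/(32Q)$, which gives (b).

Suppose the last downward move at or before level $m$ occurs at level $p$. Then $\lambda_{p-1}(k)$ exceeds the midpoint for that level, and by bound 7 it is within $\omega_p/8$ of $\sigma(k)$. So $A_p\ge\omega_p/4$. By bound 7 again, all downward moves through level $m$ total at most $A_p/(2Q)\le A_m/(2Q)$. Symmetrically, the upward moves total at most $B_m/(2Q)$. This gives (c). •

For $x\in[0,2N)$ with bits $x_0,\dots,x_L$, our substitute for $x\sigma(k)$ is

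$$\psi_k(x)=\sum_{m=0}^Lx_m2^m\lambda_m(k).$$

**Lemma 9.** If $x$ is guarded, then for all $k\in[0,N)$ and $x'\in[0,2N)$,

$$g(k)+\psi_k(x')-\psi_k(x)\ge g(k+x'-x).$$

**Proof:** There is equality if $x=x'$. Otherwise let $y<y'$ be these two integers in increasing order, let $m$ be their highest differing bit, and put $\Delta=y'-y\ge2^{m+1}/Q$. Write $e_h=\lambda_h(k)-\sigma(k)$. For suitable $\epsilon_h\in\{-1,0,1\}$,

$$\begin{aligned}\psi_k(y')-\psi_k(y)-\Delta\sigma(k)&=2^me_m+\sum_{h<m}\epsilon_h2^he_h\\&=e_m+\sum_{h<m}2^h(e_m+\epsilon_he_h).\end{aligned}$$

By lemma 8(c), each of $e_m$, $e_m+e_h$, and $e_m-e_h$ lies in $[-A_m/Q,\,B_m/Q]$. The coefficients in the last line sum to $2^m\le Q\Delta/2$. Thus

$$\Delta\bigl(\sigma(k)-A_m/2\bigr)\le\psi_k(y')-\psi_k(y)\le\Delta\bigl(\sigma(k)+B_m/2\bigr). \tag{8}$$

We claim that

$$\begin{aligned}g(k+\Delta)-g(k)&\le\Delta\bigl(\sigma(k)-A_m/2\bigr),\\ g(k)-g(k-\Delta)&\ge\Delta\bigl(\sigma(k)+B_m/2\bigr).\end{aligned} \tag{9}$$

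The first difference is a sum of $\Delta$ slopes, each at most $\sigma(k)$. If $u_m=1$ then $A_m=0$, and this suffices. Otherwise $\Delta\ge2u_m$, so at least half of these slopes occur beyond the block of $k$ and are at most $\sigma(k)-A_m$. The second inequality follows in the same way from the slopes before $k$.

Combining inequalities 8 and 9,

$$g(k+\Delta)-g(k)\le\psi_k(y')-\psi_k(y)\le g(k)-g(k-\Delta).$$

The left inequality proves the lemma when $x=y$, and the right one proves it when $x=y'$. •

**Lemma 10.** Let $I$ and $J$ be intervals of at most $N$ integers. There is a network with $O(N\log^4N)$ edges, with inputs indexed by $I$ and outputs indexed by integers, in which every path from input $i$ to output $j$ has length at least $g(j-i)$. Whenever $i\in I$ and $j-i\in J$, there is a path of exactly this length.

**Proof:** By translating the indices and $g$, and enlarging the intervals, we may assume $I=J=[0,N)$.

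Divide each $m$-block into *$m$-classes* according to the value of $\lambda_m$. The $0$-classes are singletons. Take $[0,N)$ as the only $(L+1)$-class. By lemma 8(a), each $m$-class $C$ with $m\le L$ lies in one $(m+1)$-class $C'$.

For each $m$-class $C$, create vertices $X(m,C,a)$ for $0\le a<2^m$, and vertices $Y(m,C,y)$ for $y\in C+[0,2^m)$. For $m\le L$, $b\in\{0,1\}$, and $k\in[0,N)$, add the edges

$$\begin{aligned}X(m+1,C',a+b2^m)&\to X(m,C,a)&&\text{of length }-b2^m\lambda_m(C),\\ X(0,\{k\},0)&\to Y(0,\{k\},k)&&\text{of length }g(k),\\ Y(m,C,y)&\to Y(m+1,C',y+b2^m)&&\text{of length }b2^m\lambda_m(C).\end{aligned}$$

Write $X(x)$ and $Y(y)$ for the vertices at level $L+1$. A path from $X(x)$ to one of the $Y(y)$ first removes the bits of $x$ while choosing a difference $k$. It then adds the bits of some $x'\in[0,2N)$. Each choice of $k$ and $x'$ gives one path, which ends at $Y(k+x')$ and has length

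$$-\psi_k(x)+g(k)+\psi_k(x').$$

By lemma 8(b), there are $O(QN/u_m)=O(Q^2N/2^m)$ classes at level $m\le L$. Each lies in an interval of at most $2^m$ integers, and so accounts for $O(2^m)$ edges. The graph therefore has $O(NQ^2L)$ edges.

Take $q$ copies of it, and in copy $c$ use the shift $s=\lfloor cN/q\rfloor$. Join input $i$ to $X(i+s)$ if $i+s$ is guarded, and join each $Y(y)$ to output $y-s$, by edges of length zero.

A path from $i$ to $j$ has $k+x'-x=j-i$, so by lemma 9 its length is at least $g(j-i)$. If $j-i\in J$, choose a copy given by lemma 7, and take $k=j-i$ and $x'=x$. This path has length $g(j-i)$. The total number of edges is $O(qNQ^2L)=O(N\log^4N)$. •

It remains to exclude paths from entries that are not candidates. For recurrence 2 we will cover the candidates on a diagonal by two overlapping windows, as in the usual table for range minima [2].

**Theorem 3.** For every convex $w(x,y)=g(y-x)$, there are pure programs solving recurrence 1 in $O(n\log^5 n)$ steps and recurrence 2 in $O(n^2\log^5 n)$ steps.

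**Proof:** For $1\le\ell\le2n$, we first build a network $H_\ell$, with inputs $s$ and outputs $t$ in $[1,2n]$, having two properties:

(i) A path from $s$ to $t$ exists only if $t-s>\ell$, and its length is at least $g(t-s)$.

(ii) The distance is exactly $g(t-s)$ if $\ell+\lfloor\ell/2\rfloor\le t-s-1\le2\ell$.

Cut the inputs into intervals $I$ of $\lfloor\ell/2\rfloor+1$ integers, the last possibly shorter. Apply lemma 10 to each, with $J=[\ell+1,2\ell+1]$, and connect it only to the outputs $t>\ell+\max I$. Property (i) is immediate. Property (ii) holds because $\max I\le s+\lfloor\ell/2\rfloor$ for $s\in I$. The network $H_\ell$ has $O(n\log^4 n)$ edges.

We use the values of $\ell$ obtained by starting at $1$ and repeatedly passing to $\ell'=\lceil4\ell/3\rceil$, until a value at least $n$ is reached. There are $O(\log n)$ of them. Since $\ell'+\lfloor\ell'/2\rfloor\le2\ell+1$, the ranges in (ii) cover every difference $t-s$ from $2$ to $2n$. These networks, with direct edges for difference $1$, realize recurrence 1.

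For recurrence 2, let diagonal $s$ consist of the matrix positions with coordinate sum $s$. Let $R_\ell[i,s]$ be the minimum of $D$ on this diagonal in rows $i-\ell,\dots,i-1$. Let $C_\ell[j,s]$ be the minimum on it in columns $j-\ell,\dots,j-1$. Positions outside the matrix, and empty windows, are omitted. Since $\ell'\le2\ell$, each window is the union of at most two windows of the preceding size. Thus $O(n^2\log n)$ edges of length zero supply all these minima.

For each $\ell$ and each row $i$, take a copy of $H_\ell$. Feed its input $s$ from $R_\ell[i,s]$, and join its output $i+j$ to $E[i,j]$. Do the same for each column $j$, using $C_\ell[j,s]$.

The candidates of $E[i,j]$ on diagonal $s$ are the matrix positions in a run of $k-1$ consecutive places, where $k=i+j-s$. The row and column windows start at opposite ends of this run. If $k>\ell$, both lie inside it. So by (i), every path to $E[i,j]$ starts at a candidate and has at least the required length. For the value of $\ell$ supplied by (ii) we have $k-1\le2\ell$, so the windows cover the run, and every candidate has a path of exactly the required length.

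There are $O(n\log n)$ copies, for a total of $O(n^2\log^5 n)$ edges. Lemma 1 completes the proof. •
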